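# On the role of convexity in approximations by compact sets of linear operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a mapping between Banach spaces have, at an interior point of its domain, a strict prederivative given by a norm compact set of linear operators. We show that on each small ball its increments are approximated by a subset whose members differ from each other by compact operators. Consequently, in the open mapping theorem convex combinations have to be formed only within such subsets, and in the inverse function theorems of Clarke and Robinson type convexity can be dropped altogether. For a set of $k$ isomorphisms with inverses of norm at most one, the inverse function theorem tolerates an approximation error of order $1/k$ in arbitrary Banach spaces and of order $k^{-1/p}$ in $\ell_p$, $1\le p<\infty$. Both orders are optimal. We also characterize the Lipschitz mappings that have a prederivative of this kind and give an exact formula for their rate of surjection.

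**Mathematics Subject Classification.** 49J52, 49J53, 47J07, 47H08, 47H11.

**Keywords.** Linear openness, strict prederivative, inverse function theorem, strong regularity, measure of noncompactness, invariance of domain, blow-up.

## 1. Introduction

A convenient way to prove that a nonsmooth mapping $F$ from a Banach space $X$ into a Banach space $Y$ is open or invertible is to compare it with a set $\mathcal T$ of linear operators. One asks that for any $x,x'\in\operatorname{dom}F$ close to $\bar x$ there be a $T\in\mathcal T$ with
$$\|F(x)-F(x')-T(x-x')\|\le\beta\|x-x'\|.\tag{1.1}$$
Suppose that $D=\operatorname{dom}F$ is closed and convex, that $\mathcal T$ is compact and convex, and that for some $\tau>0$ and $\sigma>\beta$ all $T\in\mathcal T$ satisfy
$$\tau\sigma B_Y\subset T\big(\tau B_X\cap(D-\bar x)\big).\tag{1.2}$$
Cibulka, Fabian and Ioffe [3, Theorems 3.9 and 3.12], continuing the work of Clarke [4] and Páles [17], prove that $F$ is then open with rate at least $\sigma-\beta$. If the operators are invertible, $F$ has a Lipschitz local inverse.

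What is convexity needed for in these theorems? In [3, Section 4] it is called essential, with reference to $F(x)=|x|$ and $\mathcal T=\{-1,1\}$. That example, however, does not meet the remaining hypotheses: for $x'=-x$ inequality (1.1) forces $\beta\ge1$, while $\sigma\le 1$. In fact, for invertible operators in finite dimensions, (1.1) makes $F$ injective and Brouwer's invariance of domain makes it open. In infinite dimensions invariance of domain is available for compact perturbations of isomorphisms, but (1.1) does not seem to provide any such structure.

Our main observation is that it does. If $\mathcal T$ is compact and $\beta$ is small enough for $\mathcal T$, then on every small ball around an interior point $F$ is close to a member of $\mathcal T$ plus a compact mapping. That member may change with the ball. This leads to the following results for compact sets $\mathcal T$.

(a) For small $\beta$, openness follows if (1.2) holds for convex combinations of those operators whose differences are compact on $D$.

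(b) For small $\beta$, the inverse function theorem needs no convexity. Neither does its extension to generalized equations when $\mathcal T$ is a strict prederivative.

(c) The admissible $\beta$ in the inverse function theorem depends on the geometry of $X$. For $k$ operators its order is $\sigma k^{-1/p}$ in $\ell_p$, whereas in $c_0$ the value $\sigma/160$ works for every compact set.

(d) A Lipschitz mapping has a strict prederivative given by a compact set exactly when its difference quotients subconverge uniformly on bounded sets. A suitable set of operators can then be read off from the limits.

The last result addresses the difficulty of finding approximating operators, also raised in [3, Section 4].

Section 2 contains two auxiliary facts. The theorems are proved in Section 3, where comments on earlier work follow the proofs. Section 4 gives examples that delimit the assumptions.

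**Notation and terminology**

All spaces are real, nonzero Banach spaces. We write $B_X$ for the closed unit ball, $B(x,r)$ for a closed ball and $d$ for distance. Isomorphisms are onto. A mapping is *compact* if it takes bounded sets to relatively compact sets.

A *bunch* is a nonempty set $\mathcal T\subset\mathcal L(X,Y)$. Its compactness refers to the operator norm. We put $\mathcal Th=\{Th:T\in\mathcal T\}$ and $M=\sup_{T\in\mathcal T}\|T\|$.

The bunch *$\beta$-approximates $F$ on* $S\subset\operatorname{dom}F$ if for all $x,x'\in S$ some $T\in\mathcal T$ satisfies (1.1). Then $F$ is $(M+\beta)$-Lipschitz on $S$. If $S$ is a relative neighborhood of $\bar x$ in $\operatorname{dom}F$, we say *near $\bar x$*. If this is so for every $\beta>0$, we call $\mathcal T$ a *strict prederivative* of $F$ at $\bar x$ (see Ioffe [11]).

For a bounded mapping $\Phi:C\to Y$, let $\alpha_C(\Phi)$ be the Kuratowski measure of noncompactness of $\Phi(C)$. This is the infimum of those $\delta$ for which $\Phi(C)$ has a finite cover by sets of diameter at most $\delta$. It is a seminorm in $\Phi$. For $A\in\mathcal L(X,Y)$ we put $\|A\|_e=\alpha_{B_X}(A)\le2\|A\|$.

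## 2. Regularity

Let $F$ be continuous on its domain. Its *rate of surjection* $\operatorname{sur}F(\bar x)$ is the supremum of those $c\ge0$ for which
$$B(F(x),ct)\subset F(B(x,t))$$
whenever $(x,t)\in\operatorname{dom}F\times(0,\infty)$ is close enough to $(\bar x,0)$.

A mapping $\Psi:X\rightrightarrows Y$ is *strongly regular at* $(\bar x,\bar y)\in\operatorname{gph}\Psi$ *with constant* $\ell$ if there are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that $V\ni y\mapsto\Psi^{-1}(y)\cap U$ is single valued and $\ell$-Lipschitz. We call the latter mapping a *local inverse*.

The first lemma is the iteration of Graves [9]; compare [3, Theorems 2.3 and 2.4].

**Lemma 2.1.** *Let $F$ be continuous on its domain, and let the domain be closed near $\bar x\in\operatorname{dom}F$. Let $c>0$ and $\theta\in(0,1)$. If*
$$B(F(x),cr)\subset F(B(x,r))+\theta crB_Y$$
*for all $(x,r)\in\operatorname{dom}F\times(0,\infty)$ close to $(\bar x,0)$, then $\operatorname{sur}F(\bar x)\ge(1-\theta)c$.*

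*Proof.* Given $y\in B(F(x),cr)$, put $x_0=x$ and choose successively $x_{n+1}\in B(x_n,\theta^nr)$ with $\|y-F(x_{n+1})\|\le\theta^{n+1}cr$. This is possible if $(x,r)$ is close enough to $(\bar x,0)$. The sequence converges to a preimage of $y$ in $B(x,r/(1-\theta))$. □

The second lemma is an approximate form of invariance of domain. Its proof is the classical one based on Borsuk's antipodal theorem (see [8]). We use two properties of the Leray–Schauder degree of a compact perturbation of the identity on a ball centered at zero. The degree is invariant under compact homotopies without zeros on the sphere, and it is odd for odd mappings.

**Lemma 2.2.** *Let $C=B(x,r)$, let $c>0$, and let $\Phi:C\to Y$ be continuous and bounded, with $\|\Phi(u)-\Phi(u')\|\ge c\|u-u'\|$ on $C$. If $\alpha_C(\Phi-A)<2cr/9$ for an isomorphism $A:X\to Y$, then*
$$B\big(\Phi(x),\tfrac12cr\big)\subset\Phi(C)+\tfrac49crB_Y.$$

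*Proof.* Assume that $x=0$ and put $\eta=2cr/9$. Finitely many open balls of radius $\eta$ cover $(\Phi-A)(C)$. Composing $\Phi-A$ with the corresponding Schauder projection, we get a continuous compact mapping $K$ such that $P=A+K$ satisfies $\|\Phi-P\|\le\eta$ on $C$. For $\|y\|\le cr/2$ and $t\in[0,1]$ set
$$H_t(u)=P\Big(\frac u{1+t}\Big)-P\Big(\frac{-tu}{1+t}\Big)-(1-t)y.$$
The two arguments of $P$ differ by $u$. Hence $A^{-1}H_t$ is a compact homotopy of perturbations of the identity, and $\|H_t(u)\|\ge cr-2\eta-cr/2>0$ when $\|u\|=r$. As $H_1$ is odd, $H_0$ has a zero $u$. For this $u$ we have $\|\Phi(u)-\Phi(0)-y\|\le2\eta$. □

## 3. Main results

Throughout this section $\mathcal T$ is a compact bunch, not assumed to be convex.

### 3.1. The structure of approximated mappings

We shall use two facts about ultrafilters. First, for a bounded mapping $\Phi$ on a nonempty set $C$,
$$\alpha_C(\Phi)=\max_{\mathcal V}\ \inf_{E\in\mathcal V}\operatorname{diam}\Phi(E),\tag{3.1}$$
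where $\mathcal V$ runs through the ultrafilters on $C$. Indeed, every finite cover of $C$ has a member in $\mathcal V$. Conversely, no finitely many sets $E$ with $\operatorname{diam}\Phi(E)<\alpha_C(\Phi)$ cover $C$, so some ultrafilter contains none of them.

Second, let $\mathcal U_1,\dots,\mathcal U_k$ be ultrafilters on $C$, and write points of $C^{2k}$ as $\zeta=(z_1,z_1',\dots,z_k,z_k')$. We call
$$\mathcal U=\mathcal U_1\otimes\mathcal U_1\otimes\dots\otimes\mathcal U_k\otimes\mathcal U_k$$
a *paired ultrafilter*. Thus $E\in\mathcal U$ means that $\zeta\in E$ for $\mathcal U_1$-almost all $z_1$, for $\mathcal U_1$-almost all $z_1'$, for $\mathcal U_2$-almost all $z_2$, and so on, in this order. It has the following property.

(P) *For $E\in\mathcal U$ and $i\le k$ there is an $E_i\in\mathcal U_i$ such that any $u,v\in E_i$ are the $z_i$-coordinates of two points of $E$ which agree in all other coordinates.*

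To see this, fix the coordinates preceding $z_i$ so that the section of $E$ belongs to the product of the remaining ultrafilters. Let $E_i$ consist of those $z_i$ for which the next section does too. Any two of the latter sections intersect.

All our results rest on the next lemma.

**Lemma 3.1.** *Let $\mathcal T$ $\beta$-approximate $F$ on $S$, and let $C\subset S$ be nonempty and bounded. Let $T_1,\dots,T_k\in\mathcal L(X,Y)$ and $\eta\ge0$ satisfy $\min_i\alpha_C(T-T_i)\le\eta$ for all $T\in\mathcal T$. Then there is a paired ultrafilter $\mathcal U$ on $C^{2k}$ with the following property.*

*Let $x'\in S$ and $R>0$, let $a:C^k\to X$ be any mapping, and put*
$$w=w(\zeta)=a(z_1',\dots,z_k')+z_1+\dots+z_k.$$
*Suppose that for $\mathcal U$-almost all $\zeta$ we have $w\in S$, $\|w-x'\|\le R$ and $\|w-z_i\|\le R$ for all $i$. Then there is a $T\in\mathcal T$ such that*
$$\alpha_C(F-T)\le4\beta R+2\eta\quad\text{and}\quad\lim_{\mathcal U}\|F(w)-F(x')-T(w-x')\|\le\beta R.\tag{3.2}$$

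*Proof.* Let $\mathcal U_i$ attain the maximum in (3.1) for $\Phi=F-T_i$, and let $\mathcal U$ be the corresponding paired ultrafilter. For almost every $\zeta$ choose operators satisfying (1.1) for the pairs $(w,x')$. Let $T\in\mathcal T$ be their norm limit along $\mathcal U$. The second inequality in (3.2) is then clear.

Fix $i$ with $\alpha_C(T-T_i)\le\eta$, and obtain $T'\in\mathcal T$ in the same way from the pairs $(w,z_i)$. Given $\delta>0$, the inequalities
$$\begin{aligned}\|F(w)-F(x')-T(w-x')\|&\le\beta R+\delta,\\ \|F(w)-F(z_i)-T'(w-z_i)\|&\le\beta R+\delta\end{aligned}$$
hold on a set $E\in\mathcal U$.

Take $E_i$ from (P), let $u,v\in E_i$, and let $w_u,w_v$ be the values of $w$ at the corresponding points of $E$. Then $w_u-u=w_v-v$. Applying each of the two inequalities at both points and subtracting, we get
$$\begin{aligned}\|F(w_u)-F(w_v)-T(u-v)\|&\le2\beta R+2\delta,\\ \|F(w_u)-F(w_v)-(F(u)-F(v))\|&\le2\beta R+2\delta.\end{aligned}$$
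Hence $\operatorname{diam}(F-T)(E_i)\le4\beta R+4\delta$.

By (3.1) there is an $E_i'\in\mathcal U_i$ with $\operatorname{diam}(T-T_i)(E_i')\le\eta+\delta$. By the choice of $\mathcal U_i$,
$$\alpha_C(F-T_i)\le\operatorname{diam}(F-T_i)(E_i\cap E_i')\le4\beta R+\eta+5\delta.$$
Let $\delta\downarrow0$ and use $\alpha_C(T-T_i)\le\eta$ once more. □

Fix a closed convex set $D\subset X$ and a point $\bar x\in D$. Put $D_1=D\cap B(\bar x,1)$ and $|A|=\alpha_{D_1}(A)\le2\|A\|$. Call $T,T'\in\mathcal T$ *equivalent* if $|T-T'|=0$. By convexity of $D$, this means that the restriction of $T-T'$ to $D$ is a compact mapping. If $D$ has interior points, it means that $T-T'$ is a compact operator.

The equivalence classes will be called the *classes* of $\mathcal T$. They are compact, and they have the following continuity property.

(C) *Suppose that the $|\cdot|$-diameters of sets $\mathcal S_n\subset\mathcal T$ tend to zero, and that some $T_n\in\mathcal S_n$ converge to a member of a class $\mathcal C$. Then $\sup_{T\in\mathcal S_n}d(T,\mathcal C)\to0$ in the operator norm.*

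Indeed, $\mathcal T$ is compact, and every cluster point of a sequence $T_n'\in\mathcal S_n$ is equivalent to $\lim T_n$.

**Theorem 3.2.** *For every $\varepsilon>0$ there is a $\beta>0$, depending only on $\mathcal T$, $D$, $\bar x$ and $\varepsilon$, with the following property. If $x_0\in D_1$, $0<r\le1$, and $\mathcal T$ $\beta$-approximates a mapping $F$ on $D\cap B(x_0,2r)$, then there is a single class $\mathcal C$ such that*
$$d\big(F(x)-F(x'),\,\mathcal C(x-x')\big)\le\varepsilon r\quad\text{for all }x,x'\in D\cap B(x_0,r).\tag{3.3}$$

*Proof.* By (C) and compactness there is a $\gamma>0$ such that every subset of $\mathcal T$ of $|\cdot|$-diameter at most $\gamma$ lies within norm distance $\varepsilon/6$ of one class. Let $T_1,\dots,T_k$ be a $\gamma/8$-net of $\mathcal T$ for $|\cdot|$. Choose $\lambda>0$ and then $\beta>0$ so that
$$3k\lambda\le1,\qquad9(2M+1)k\lambda\le\varepsilon,\qquad\beta\le\min\{1,\ \varepsilon/9,\ \lambda\gamma/48\}.$$
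Put $s=\lambda r$ and $C=(1-s)x_0+sD_1$. Then $C\subset D\cap B(x_0,r)$, and $\alpha_C(A)=s|A|$ for linear $A$.

Let $x,x'\in D\cap B(x_0,r)$. Writing $z_j=(1-s)x_0+sp_j$ with $p_j\in D_1$, set
$$w=(1-ks)x+s(p_1+\dots+p_k).$$
This differs from $z_1+\dots+z_k$ by a constant vector. Moreover, $w\in D$ and $\|w-x\|\le3ks\le r$. So Lemma 3.1 applies with $S=D\cap B(x_0,2r)$, $R=3r$ and $\eta=s\gamma/8$. It gives an operator $T=T_{x,x'}\in\mathcal T$ with
$$\alpha_C(F-T)\le12\beta r+s\gamma/4\le s\gamma/2.\tag{3.4}$$
Since $F-T$ is $(2M+1)$-Lipschitz on $S$, the second inequality in (3.2) yields
$$\|F(x)-F(x')-T(x-x')\|\le3\beta r+3(2M+1)ks\le2\varepsilon r/3.\tag{3.5}$$

The set $C$ does not depend on $x$ and $x'$. By (3.4), therefore, the operators $T_{x,x'}$ form a set of $|\cdot|$-diameter at most $\gamma$. They lie within $\varepsilon/6$ of one class $\mathcal C$. As $\|x-x'\|\le2r$, inequality (3.3) follows from (3.5). □

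**Corollary 3.3.** *If $\mathcal T$ $0$-approximates $F$ on $D$, then so does one of its classes $\mathcal C$. For any $T_0\in\mathcal C$ the mapping $F-T_0$ is compact on $D$.*

*Proof.* Divide the norms of $X$ and $Y$ by $n$, which does not change the classes. Apply Theorem 3.2 with $x_0=\bar x$, $r=1$ and $\varepsilon=n^{-2}$. In the original norms we obtain classes $\mathcal C_n$ with
$$d\big(F(x)-F(x'),\mathcal C_n(x-x')\big)\le1/n\quad\text{on }D\cap B(\bar x,n).$$
Property (C), applied to a subsequence, gives $\mathcal C$.

For the last claim, note that $F(x)-F(\bar x)-T_0(x-\bar x)\in(\mathcal C-T_0)(x-\bar x)$. The union of these sets over a bounded part of $D$ is totally bounded, because $\mathcal C-T_0$ is a compact set of operators, each compact on $D$. □

Corollary 3.3 has a linear ancestor in the theory of algebraic reflexivity. Larson [15] showed that a linear mapping which agrees at each vector with some member of a finite-dimensional space of operators differs from one of them by an operator of finite rank.

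### 3.2. Openness

**Theorem 3.4.** *Let $D$ be closed and convex, let $\bar x\in D$, and let $\sigma,\tau>0$. Assume that (1.2) holds whenever $T$ is a convex combination of operators from one class of the compact bunch $\mathcal T$. Then for every $\rho\in(0,\sigma)$ there is a $\beta>0$ such that $\operatorname{sur}F(\bar x)\ge\rho$ for every $F$ with domain $D$ which is $\beta$-approximated by $\mathcal T$ near $\bar x$.*

*In particular, $\operatorname{sur}F(\bar x)\ge\sigma$ if $\operatorname{dom}F=D$ and $\mathcal T$ is a strict prederivative of $F$ at $\bar x$.*

*Proof.* Assume that $\bar x=0$. Fix $c\in(\rho,\sigma)$, put $\varepsilon=(c-\rho)/2$, and take $\beta$ from Theorem 3.2. Choose $\mu\in(0,1)$ with $(1-\mu)\sigma-\mu M\ge c$.

Let $x\in D$ and $r>0$ be so small that $\|x\|\le\mu\tau$, $r\le\tau$, and Theorem 3.2 applies with $x_0=x$. Let $\mathcal C$ be the resulting class and $\mathcal Q$ its closed convex hull, which is compact. The convex set $W=(D-x)\cap rB_X$ contains
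$$(r/\tau)\big[(1-\mu)(D\cap\tau B_X)-x\big].$$
So (1.2) gives $T(W)\supset crB_Y$ for all $T\in\operatorname{conv}\mathcal C$.

Fix $v\in crB_Y$. The open sets $\{T:\|Th-v\|<\varepsilon r\}$, $h\in W$, cover $\mathcal Q$. A partition of unity subordinate to a finite subcover yields a continuous $h:\mathcal Q\to W$ with $\|Th(T)-v\|<\varepsilon r$ on $\mathcal Q$. Consider the mapping
$$\mathcal Q\ni T\longmapsto\{T'\in\mathcal Q:\|F(x+h(T))-F(x)-T'h(T)\|\le\varepsilon r\}.$$
It has closed graph and convex values, which are nonempty by (3.3). By the Kakutani–Glicksberg theorem [7], such a self-mapping of a compact convex set has a fixed point $T$. Then
$$\|F(x+h(T))-F(x)-v\|\le2\varepsilon r.$$
Lemma 2.1 with $\theta=2\varepsilon/c$ gives $\operatorname{sur}F(\bar x)\ge c-2\varepsilon=\rho$. □

The fixed point step is taken from the alternative proof of [3, Theorem 3.9]. What is new is that it can be confined to one class. If no two members of $\mathcal T$ are equivalent, no convex combinations have to be examined at all. The earlier infinite-dimensional openness theorems of this kind [2, 3, 6, 17], as well as those for pseudo-Jacobians [10, 13], impose surjectivity on a whole convex set of operators.

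### 3.3. Inverse mappings

The admissible error will be expressed through the numbers
$$N_k(X)=\sup_{\mathcal U}\ \lim_{\mathcal U}\Big\|\sum_{i=1}^k(z_i-z_i')\Big\|,$$
where $\mathcal U$ runs through the paired ultrafilters on $(B_X)^{2k}$. We have
$$N_k(X)\le2k,\qquad N_k(\ell_p)\le2k^{1/p}\quad(1\le p<\infty),\qquad N_k(c_0)\le2.\tag{3.6}$$
The first bound is trivial. In $\ell_p$ and $c_0$ the vectors $z_i-z_i'$ tend to zero coordinatewise along $\mathcal U_i\otimes\mathcal U_i$. Hence for fixed $u$ the limit of $\|u+z_i-z_i'\|$ is at most $(\|u\|^p+2^p)^{1/p}$ in $\ell_p$, and at most $\max\{\|u\|,2\}$ in $c_0$. Apply this for $i=k,k-1,\dots,1$.

**Lemma 3.5.** *Let $T_1,\dots,T_k\in\mathcal L(X,Y)$ satisfy $\min_i\|T-T_i\|_e\le\eta$ for all $T\in\mathcal T$, and put $N=N_k(X)+2$. If $\mathcal T$ $\beta$-approximates $F$ on $B(x,Nr)$, then for some $T\in\mathcal T$*
$$\alpha_{B(x,r)}(F-T)\le(4N\beta+2\eta)r.$$

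*Proof.* Put $C=B(x,r)$ and $w=x+\sum_i(z_i-z_i')$. Along any paired ultrafilter, $\|w-x\|\le(N-1)r$ for almost all $\zeta$. Apply Lemma 3.1 with $x'=x$, $R=Nr$, and $\eta r$ in place of $\eta$. □

**Theorem 3.6.** *Let $\mathcal T$ be a compact bunch of isomorphisms with $\|T^{-1}\|\le1/\sigma$ for all $T\in\mathcal T$. Let $k$ be the cardinality of a finite $\sigma/20$-net of $\mathcal T$ for $\|\cdot\|_e$. Suppose that $\mathcal T$ $\beta$-approximates $F$ on a neighborhood of $\bar x$ in $X$, where*
$$\beta\le\frac{\sigma}{40\,(N_k(X)+2)}.\tag{3.7}$$
*Then $F$ is strongly regular at $(\bar x,F(\bar x))$ with constant $1/(\sigma-\beta)$.*

*Condition (3.7) holds if $\beta\le\sigma/(160k)$. For $X=\ell_p$ it holds if $\beta\le\sigma/(160k^{1/p})$, and for $X=c_0$ if $\beta\le\sigma/160$.*

*Proof.* Put $c=\sigma-\beta\ge79\sigma/80$. By (1.1),
$$\|F(x)-F(x')\|\ge c\|x-x'\|\quad\text{for all }x,x'\text{ near }\bar x.\tag{3.8}$$
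It is therefore enough to show that $\operatorname{sur}F(\bar x)>0$. For $(x,r)$ close to $(\bar x,0)$, Lemma 3.5 gives a $T\in\mathcal T$ with
$$\alpha_{B(x,r)}(F-T)\le\sigma r/5<2cr/9.$$
By Lemma 2.2, the hypothesis of Lemma 2.1 holds with $c/2$ in place of $c$ and $\theta=8/9$. The final assertions follow from (3.6). □

The same method applies to generalized equations.

**Theorem 3.7.** *Let $F$ be defined in a neighborhood of $\bar x$ and have a compact strict prederivative $\mathcal T$ at $\bar x$. Let $\Psi:X\rightrightarrows Y$, $\bar y\in F(\bar x)+\Psi(\bar x)$ and $\ell>0$. Assume that for every $T\in\mathcal T$ the mapping*
$$x\longmapsto F(\bar x)+T(x-\bar x)+\Psi(x)$$
*is strongly regular at $(\bar x,\bar y)$ with constant $\ell$. Then $F+\Psi$ is strongly regular at $(\bar x,\bar y)$ with any constant $\ell'>\ell$.*

*Proof.* We may assume that $\bar x=0$ and $F(0)=\bar y=0$. Put $c=(1+(2M+1)\ell')^{-1}$ and choose $\delta\in(0,1)$ with
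$$\ell\le(1-2\ell\delta)\ell'\quad\text{and}\quad7\ell\delta<2c/9.$$
Let $T_1,\dots,T_k\in\mathcal T$ be a $\delta$-net for the operator norm, and let $R_j$ be a local inverse of $T_j+\Psi$. Put $\beta=\delta/(4N_k(X)+8)$. We work in a neighborhood of zero on which $\mathcal T$ $\beta$-approximates $F$.

Let $\Gamma=\operatorname{gph}(F+\Psi)$. For $(x,y)$ close to the origin and for each $j$,
$$(x,y)\in\Gamma\iff x=R_j\big(y-F(x)+T_jx\big).\tag{3.9}$$
In particular, $\Gamma$ is closed near the origin. Given two points $(x,y)$ and $(x',y')$ of $\Gamma$ near the origin, some $T_j$ satisfies (1.1) with $2\delta$ in place of $\beta$. Then (3.9) gives $\|x-x'\|\le\ell(\|y-y'\|+2\delta\|x-x'\|)$, whence
$$\|x-x'\|\le\ell'\|y-y'\|.\tag{3.10}$$

It remains to find, for each small $\hat y$, a small $\hat x$ with $(\hat x,\hat y)\in\Gamma$. Let $(x,y)\in\Gamma$ be close to the origin and let $r>0$ be small. Lemma 3.5 with $\eta=2\delta$ gives a $T\in\mathcal T$ with $\alpha_{B(x,\ell r)}(F-T)\le5\delta\ell r$. So for some $j$,
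$$\alpha_{B(x,\ell r)}(F-T_j)\le7\delta\ell r<2cr/9.$$
Put $v_0=y-F(x)+T_jx$ and define
$$\Phi(v)=v+(F-T_j)(R_j(v)),\qquad v\in B(v_0,r).$$
Then $\Phi(v_0)=y$, $R_j(v)\in B(x,\ell r)$ and $(R_j(v),\Phi(v))\in\Gamma$. By (3.10),
$$\|v-v'\|\le\|\Phi(v)-\Phi(v')\|+(2M+1)\|R_j(v)-R_j(v')\|\le c^{-1}\|\Phi(v)-\Phi(v')\|.$$
Thus Lemma 2.2 applies to $\Phi$, with $A$ the identity of $Y$.

For $\hat y\ne y$ close to zero take $r=2\|\hat y-y\|/c$. We obtain $(x^+,y^+)\in\Gamma$ with
$$\|x^+-x\|\le(2\ell/c)\|\hat y-y\|\quad\text{and}\quad\|\hat y-y^+\|\le\tfrac89\|\hat y-y\|.$$
If $\hat y$ is small, this step can be iterated starting from the origin. The iterates reach or converge to a point $(\hat x,\hat y)\in\Gamma$ with $\|\hat x\|\le18\ell\|\hat y\|/c$. □

For a single operator, Theorem 3.7 goes back to Robinson [19]. Izmailov [12] treated Clarke's generalized Jacobian in finite dimensions, and Cibulka and Dontchev [1] treated convex bunches in Banach spaces. An early nonconvex relative of Theorem 3.6 is Zarantonello's theorem [20], in which a mapping of a complex Hilbert space is compared with scalar multiples of the identity.

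### 3.4. Blow-ups and exact criteria

In this subsection $F$ is Lipschitz in a neighborhood of $\bar x$, and classes are taken with respect to $D=X$. Put
$$F_{x,t}(u)=t^{-1}\big(F(x+tu)-F(x)\big).$$
Convergence of mappings will mean uniform convergence on bounded sets. A *blow-up* of $F$ is the limit of a sequence $F_{x_n,t_n}$ with $x_n\to\bar x$ and $t_n\to0+$. We denote the set of blow-ups by $\mathcal G$, and for $G\in\mathcal G$ we put
$$\operatorname{cov}G=\sup\{c\ge0:cB_Y\subset\operatorname{cl}G(B_X)\}.$$

**Theorem 3.8.** *For $F$ Lipschitz in a neighborhood of $\bar x$, the following are equivalent:*

(a) *some compact bunch is a strict prederivative of $F$ at $\bar x$;*

(b) *every sequence $F_{x_n,t_n}$ with $x_n\to\bar x$ and $t_n\to0+$ has a convergent subsequence.*

*If these conditions hold, then:*

(c) *the closed convex hull of the linear blow-ups is a compact strict prederivative;*

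(d) *for any compact strict prederivative $\mathcal T$, each blow-up is $0$-approximated on $X$ by one class of $\mathcal T$, and is the sum of a member of $\mathcal T$ and a compact mapping;*

(e) $\operatorname{sur}F(\bar x)=\inf_{G\in\mathcal G}\operatorname{cov}G$.

*Proof.* (a) ⇒ (b). Write $F_n=F_{x_n,t_n}$. By a diagonal argument it suffices to find a subsequence converging uniformly on a given ball $mB_X$. Theorem 3.2 with $x_0=x_n$ and $r=mt_n$ provides, for large $n$, classes $\mathcal C_n$ and numbers $\varepsilon_n\to0$ such that
$$d\big(F_n(u)-F_n(u'),\mathcal C_n(u-u')\big)\le\varepsilon_n\quad\text{on }mB_X.$$
By (C), after passing to a subsequence and to another null sequence $\varepsilon_n$, we may replace all $\mathcal C_n$ by one class $\mathcal C$.

Fix $T_0\in\mathcal C$, and put $K_n=F_n-T_0$ and $q(u)=\max_{T\in\mathcal C}\|(T-T_0)u\|$. Since $\mathcal C-T_0$ is a compact set of compact operators, $mB_X$ is totally bounded for the seminorm $q$. On this ball,
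$$d\big(K_n(u),(\mathcal C-T_0)u\big)\le\varepsilon_n\quad\text{and}\quad\|K_n(u)-K_n(u')\|\le q(u-u')+\varepsilon_n.$$
By the first inequality, a subsequence of $(K_n)$ converges on a countable $q$-dense subset of $mB_X$. By the second inequality and total boundedness, this subsequence is uniformly Cauchy.

(b) ⇒ (c), and hence (a). The blow-ups vanish at zero and have a common Lipschitz constant. Given $G_n\in\mathcal G$, choose $(x_n,t_n)\to(\bar x,0)$ with $\|F_{x_n,t_n}-G_n\|\le1/n$ on $nB_X$. Condition (b) then shows that the metrizable space $\mathcal G$ is compact. Since $(F_{x,t})_{u,s}=F_{x+tu,ts}$, it is invariant under the operations $G\mapsto G_{u,s}$. Its linear members form a norm compact set, so their closed convex hull $\mathcal Q$ is compact. We claim that
$$G(h)\in\mathcal Qh\quad\text{for all }G\in\mathcal G,\ h\in X.\tag{3.11}$$

Fix $y^*\in Y^*$ and $\varepsilon>0$. Let $Z\ni h$ be a finite-dimensional subspace of $X$, and let $\Lambda\ni y^*$ be a finite subset of $Y^*$. By Rademacher's theorem, the functions $\lambda\circ G|_Z$, $\lambda\in\Lambda$, are differentiable almost everywhere. Use Fubini's theorem and integrate along a segment $[u_0,u_0+h]\subset Z$ with $u_0$ close to zero. This gives a common point of differentiability $u\in Z$ at which the derivative of $y^*\circ G$ in the direction $h$ exceeds $\langle y^*,G(h)\rangle-\varepsilon$.

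Let $G^{Z,\Lambda}\in\mathcal G$ be a cluster point of $G_{u,s}$ as $s\downarrow0$. Then $\lambda\circ G^{Z,\Lambda}$ is linear on $Z$ for all $\lambda\in\Lambda$. A cluster point $L\in\mathcal G$ of the net $(G^{Z,\Lambda})$, directed by inclusion, is therefore linear. It satisfies $\langle y^*,Lh\rangle\ge\langle y^*,G(h)\rangle-\varepsilon$. As $\mathcal Qh$ is compact and convex, the separation theorem gives (3.11).

If $\mathcal Q$ were not a strict prederivative, there would be $\beta>0$, $(x_n,t_n)\to(\bar x,0)$ and unit vectors $h_n$ with $d(F_{x_n,t_n}(h_n),\mathcal Qh_n)>\beta$. This contradicts (b) and (3.11).

(d) The sets $\mathcal Th$ are closed, so $\mathcal T$ $0$-approximates every blow-up on $X$. Apply Corollary 3.3.

(e) If $0<c<\operatorname{sur}F(\bar x)$, then $F_{x,t}(B_X)\supset cB_Y$ for $(x,t)$ close to $(\bar x,0)$. Hence $\operatorname{cov}G\ge c$ for every $G\in\mathcal G$. Conversely, let $0<c<\inf_{\mathcal G}\operatorname{cov}G$ and $\theta\in(0,1)$. By (b), we have $cB_Y\subset F_{x,t}(B_X)+\theta cB_Y$ for all $(x,t)$ close to $(\bar x,0)$. Lemma 2.1 gives $\operatorname{sur}F(\bar x)\ge(1-\theta)c$. □

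The construction in (c) uses differentiation along finite-dimensional subspaces, as does the generalized Jacobian of Páles and Zeidan [18].

We can now say exactly how different classes contribute to regularity. Let $\operatorname{sur}\mathcal T$ be the rate guaranteed by $\mathcal T$. That is, it is the infimum of $\operatorname{sur}F(0)$ over all $F$, defined in a neighborhood of zero, which have $\mathcal T$ as a strict prederivative at zero.

**Corollary 3.9.** *For every compact bunch,*
$$\operatorname{sur}\mathcal T=\inf\{\operatorname{sur}\mathcal C:\mathcal C\text{ is a class of }\mathcal T\}.$$

*Proof.* The inequality $\le$ is trivial. Let $c>0$ be smaller than the infimum. Let $F$ have $\mathcal T$ as a strict prederivative at zero, and let $G$ be a blow-up of $F$. By (d), $\operatorname{sur}G(u)>c$ for every $u\in X$.

Given $y\in cB_Y$, Ekeland's principle [5] provides a point $u$ which minimizes $\|G(\cdot)-y\|+c\|\cdot-u\|$ and satisfies $\|G(u)-y\|+c\|u\|\le\|y\|$. Since $\operatorname{sur}G(u)>c$, minimality forces $G(u)=y$. Also $\|u\|\le1$. Thus $\operatorname{cov}G\ge c$, and (e) completes the proof. □

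**Corollary 3.10.** *Let $F$, defined in a neighborhood of $\bar x$, have at $\bar x$ a compact strict prederivative consisting of Fredholm operators of index zero. Then $F$ is strongly regular at $(\bar x,F(\bar x))$ if and only if*
$$\liminf_{x\to\bar x,\ t\downarrow0}t^{-1}\|F(x+th)-F(x)\|>0\quad\text{for every }h\ne0.\tag{3.12}$$

*Proof.* Necessity is clear. Assume (3.12), and suppose that (3.8) fails for every $c>0$. Then $F_{x_n,t_n}(h_n)\to0$ for some $(x_n,t_n)\to(\bar x,0)$ and unit vectors $h_n$. We may assume that $F_{x_n,t_n}\to G=T_0+K$, with $T_0$ Fredholm and $K$ compact.

Since $G(h_n)\to0$, a subsequence of $(T_0h_n)$ converges. As $T_0$ is Fredholm, a further subsequence of $(h_n)$ converges to a unit vector $h$. Then $G(h)=0$, contrary to (3.12).

So (3.8) holds for some $c>0$, and every blow-up $G$ satisfies the same inequality on $X$. A Fredholm operator of index zero is an isomorphism plus an operator of finite rank. Hence Lemma 2.2 applies to $G$ on every ball, and the iteration of Lemma 2.1 gives $\operatorname{cov}G\ge c/18$. By (e), $\operatorname{sur}F(\bar x)>0$, which together with (3.8) proves the claim. □

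For $X=Y=\mathbb R^n$ every Lipschitz mapping satisfies the hypothesis, and Corollary 3.10 is Kummer's inverse function theorem [14]. In Banach spaces, invariance of domain has been used for Lipschitz mappings that are assumed to be compact perturbations of the identity; see, for example, Nittka [16]. Example 4.4 shows that our mappings need not be compact perturbations of any linear operator.

## 4. Concluding remarks and examples

We begin with an example showing that convexity within a class cannot be dropped from Theorem 3.4.

**Example 4.1.** Let $X$ be the Euclidean plane, let $Y=\mathbb R$, and let $\mathcal T$ consist of all functionals of norm one. Each of them maps $B_X$ onto $B_Y$. Every vector lies in the kernel of one of them, so $\mathcal T$ $0$-approximates the zero mapping.

For convex bunches the theorems of [3] allow every $\beta<\sigma$, and our results do not recover this range. The next example shows that some restriction is unavoidable.

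**Example 4.2.** Let $X=Y=\ell_p$, $1\le p<\infty$, with basis $e_0,e_1,\dots$, and let $Ve_n=e_{n+1}$. For $i=0,\dots,k-1$ put
$$T_ie_n=\begin{cases}e_{\max\{n-k+1,\,0\}}&\text{if }n\equiv i\pmod k,\\ e_{n+1}&\text{otherwise.}\end{cases}$$
Each $T_i$ permutes the basis, so it is a surjective isometry.

Let $P_i$ be the projection onto the coordinates $n\equiv i\pmod k$. Then $\|(V-T_i)h\|\le2\|P_ih\|$ and $\sum_i\|P_ih\|^p=\|h\|^p$. Hence
$$\min_i\|Vh-T_ih\|\le2k^{-1/p}\|h\|.$$
So $\{T_0,\dots,T_{k-1}\}$ $\beta$-approximates $V$ with $\beta=2k^{-1/p}$, although $V$ is not open.

Consider now all bunches of $k$ isomorphisms of $\ell_p$ with $\sigma=1$. By Theorem 3.6 and this example, the supremum of the errors $\beta$ that always guarantee a Lipschitz local inverse lies between $k^{-1/p}/160$ and $2k^{-1/p}$. The case $p=1$ shows that the order $1/k$ for general spaces cannot be improved.

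Norm compactness cannot be replaced by compactness in the strong operator topology, even when $\beta=0$. In particular, the theorem for bounded bunches on reflexive spaces ([6], [3, Theorem 3.8]) does need convexity, even for invertible operators.

**Example 4.3.** Let $\mathcal T$ be the set of orthogonal operators on $\ell_2$ whose matrix entries $t_{mn}$ vanish for $|m-n|>2$. Entrywise convergence in $\mathcal T$ implies strong convergence of the operators and of their adjoints. Hence $\mathcal T$ is strongly compact.

Given $h$, choose orthonormal bases $u_j,v_j$ of the planes $\operatorname{span}\{e_{2j},e_{2j+1}\}$ with $v_j\perp h$. Put
$$Tu_j=Vu_j\quad(j\ge0),\qquad Tv_0=e_0,\qquad Tv_j=Vv_{j-1}\quad(j\ge1).$$
Then $T\in\mathcal T$ and $Th=Vh$. Thus $\mathcal T$ $0$-approximates the shift $V$.

Finally, here is a mapping covered by our theorems but not by those for convex bunches.

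**Example 4.4.** Let $X=Y$ be an infinite-dimensional complex Banach space, regarded as a real one. Put $\vartheta(t)=\log\log(1/t)$, and define $F(0)=0$ and $F(x)=e^{i\vartheta(\|x\|)}x$ for $0<\|x\|<1$. If $\|x'\|\le\|x\|$ and $x\neq0$, then
$$\big\|F(x)-F(x')-e^{i\vartheta(\|x\|)}(x-x')\big\|\le\frac{\|x-x'\|}{\log(1/\|x\|)}.$$
So the circle $\{e^{is}I:s\in\mathbb R\}$ is a strict prederivative at zero. Its classes are singletons, and Theorems 3.4 and 3.6 apply.

Each $e^{is}I$ is a blow-up, as one sees by taking $x_n=0$ and $\vartheta(t_n)=s+2\pi n$. Since both $I$ and $-I$ occur, a convex bunch that $\beta$-approximates $F$ near zero also $\beta'$-approximates the zero mapping for every $\beta'>\beta$. Such a bunch cannot satisfy the hypotheses of [3, Theorem 3.8 or 3.9].

Moreover, $F-A$ is not compact near zero for any $A\in\mathcal L(X,Y)$, since otherwise both $I-A$ and $-I-A$ would be compact. The example also shows that the class in Theorem 3.2 may have to change with the radius of the ball.

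One quantitative question remains open. In $c_0$, Theorem 3.6 applies to all compact bunches of isomorphisms as soon as $\beta\le\sigma/160$. We do not know whether $\beta<\sigma$ suffices there, as it does in finite dimensions.
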